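\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{Equilibrium Selection and the Value of Communication in an $n$-Server Service System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fackrell, Li, Taylor and Wang studied two strategic servers, each of which can pay to be active, and both of which are rewarded when the best active server transmits successfully. They found that communication does not settle who serves: fully informed servers have several Nash equilibria with different social welfare. The theory of global games removes such multiplicity by adding a little private noise. However, its general results concern $2\times2$ games or strategic complements, and servers are strategic substitutes.

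We prove a selection theorem for any number of servers. Suppose that they observe a real parameter with small independent errors that have bounded unimodal densities. Consider an interval of parameters on which costs are positive and one server has the strictly largest net benefit from serving alone, this benefit being positive. If somewhere in the interval no other server would serve alone, then in \emph{every} equilibrium that server, and no other, is active throughout the interval as the noise vanishes. Its advantage can be arbitrarily small. The proof uses a conservation law and a maximum principle. As a consequence, the limiting welfare of servers who communicate is uniquely determined, and equal sharing of costs makes it optimal. We also show that the rule of service matters. If the reward is a strictly concave function of the number of active servers, then three or more servers with close but distinct costs have multiple equilibria under vanishing noise that is symmetric and fills a bounded interval.
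\end{abstract}

\section{Introduction}
A job that needs only one worker is often offered to several. One of the relays that overhear a packet has to forward it, and one of the engineers on call has to answer an alarm. All of them benefit when the job is done, and each would like somebody else to bear the cost. This is the volunteer's dilemma \cite{D85}, or best-shot game \cite{H83}. One might hope that it is enough for the workers to tell each other how good they are. Fackrell, Li, Taylor and Wang \cite{FLTW} showed that it is not. Even with complete information there can be an equilibrium in which the worse server works and the better one stands by, so the value of communication in their model is an interval rather than a number. A standard way to choose among equilibria is to let the players observe their environment with small private errors \cite{CvD93,FMP03}. The resulting \emph{global game} is normally solved by iterated deletion of dominated strategies, a method that is poorly suited to three or more players whose actions are substitutes. In this paper we use a different method, which applies directly to the equilibria, and show that unimodal noise gives the job to the best server, however many servers there are.

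Section 2 recalls the system of \cite{FLTW}, reviews earlier work on equilibrium selection and lists our results. Section 3 defines the game with noise and proves two lemmas on best responses. In Section 4 we prove the selection theorem and calculate the social welfare, with and without regulation. In Section 5 we show that selection can fail when the active servers transmit in parallel. Section 6 contains a summary and some open questions.

\section{The strategic server system of Fackrell, Li, Taylor and Wang}
The system, which originates with Guglielmi and Badia \cite{GB15}, extends at once to $n\ge2$ servers. Server $i$ is either \emph{active} ($a_i=1$) or \emph{inactive} ($a_i=0$). Being active costs it $c_i$. The job is given to the active server with the largest probability $p_i$ of successful transmission, and a success is worth one unit to everybody. Thus the expected payoff to server $i$ is
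\begin{equation}\label{payoff}
u_i(a)=\max_j\, a_jp_j-a_ic_i .
\end{equation}
For two servers with a common cost $c$, and with $p_1,p_2$ independent and uniform on $[0,1]$, three cases were solved in \cite{FLTW}.
\begin{itemize}
\item In Case I the servers communicate and cooperate. The better one is active if its $p_i$ exceeds $c/2$, and the social welfare is $\frac43-c+\frac1{12}c^3$.
\item In Case II they do neither, and each is active if its $p_i$ exceeds $\sqrt c$.
\item In Case III they communicate but do not cooperate. There are three equilibria when $p_1,p_2>c$ and $|p_1-p_2|<c$. The social welfare depends on which is played, and its largest value is $\frac43-c-\frac13c^3$.
\end{itemize}
The multiplicity in Case III grows with $n$. It is an equilibrium for server $j$ alone to be active whenever $p_j\ge c$ and $p_j\ge\max_ip_i-c$.

Carlsson and van Damme \cite{CvD93} proved that small noise selects the risk-dominant equilibrium of a $2\times2$ game. For two servers with a common cost, this is the one in which the better server is active. Frankel, Morris and Pauzner \cite{FMP03} proved uniqueness in the limit for any number of players with strategic complements, and related the selected equilibrium to potentials. The game (\ref{payoff}) has a potential \cite{MS96}, but no relabelling of actions turns it into a game of complements when $n\ge3$ and the $p_i$ are positive. Ui's robustness theorem \cite{U01} does not need complements, but it provides only \emph{some} equilibrium near the maximiser of the potential.

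Less is known about substitutes. Morris and Shin \cite{MS09} observed that iterated dominance can fail in such global games, and Karp, Lee and Mason \cite{KLM07} studied how congestion can destroy monotone equilibria. Hoffmann and Sabarwal \cite{HS19} proved selection under a $p$-dominance condition, which becomes more restrictive as the number of players grows. The difficulty with conditions of this kind is easy to see here. Take a common cost and $p_1>\dots>p_n>c>p_1-p_2$. Server 1 is sure to want to be active if it gives probability $(c-p_1+p_2)/p_2$ to the others being inactive. Server $j\ge2$ is sure to want to be inactive if it gives probability $1-c/p_j$ to server 1 being active. These levels add up to
\[
1-\frac{p_1-p_2}{p_2}+\sum_{j\ge3}\Big(1-\frac c{p_j}\Big),
\]
so the usual requirement that their sum be less than one \cite{KM97} fails for three similar servers.

The closest work is that of Harrison and Jara-Moroni \cite{HJ21}. They give a uniqueness theorem for a class of two-action games with substitutes, in which payoffs have an aggregative structure and the players are ordered by a payoff asymmetry. In (\ref{payoff}) with unequal $p_i$ it matters which opponents are active, and not just how many. We do not use their theorem. Recent work on the limits of the global games method \cite{V25,G26} concerns two players with many actions, and an evolutionary approach to the volunteer's dilemma is in \cite{MW08}.

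We add two cases to those of \cite{FLTW}.
\begin{itemize}
\item In Case IV the servers communicate and do not cooperate, and they observe a common real parameter, such as the cost, with small independent unimodal errors. On an interval of parameters that reaches a point where only the best server would serve alone, every equilibrium selects that server (Theorem \ref{main}). There is no restriction on $n$, no lower bound on the differences between servers, and no restriction to threshold or pure strategies. The errors can be Gaussian, uniform or skewed, and can differ between servers.
\item In Case V the reward is a concave function of the number of active servers. If it is strictly concave, $n\ge3$ and the costs are close, then for a class of bounded errors we construct equilibria in which three servers take turns, and which persist as the noise vanishes (Theorem \ref{rot}). So a strict ordering of the costs does not by itself give uniqueness in aggregative games with substitutes. For three servers we determine which concave rewards give uniqueness for all distinct costs (Corollary \ref{three}).
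\end{itemize}

\section{Preliminaries}
The \emph{state} $\theta$ has a density $\pi$ that is continuous and positive on a compact interval $\Theta$, and zero elsewhere. The quantities $p_i(\theta)\ge0$ and $c_i(\theta)$ in (\ref{payoff}) are continuous functions on $\Theta$, which all servers know. We allow $p_i>1$, so that $p_i$ can include the size of the reward. Server $i$ observes only its \emph{signal}
\[
x_i=\theta+\eps\xi_i ,
\]
where $\eps>0$ and $\theta,\xi_1,\dots,\xi_n$ are independent. Throughout Sections 3 and 4, $\xi_i$ has a bounded \emph{unimodal} density $f_i$. That is, $f_i$ is nondecreasing to the left of some point and nonincreasing to its right.

The potential of the game is
\[
\Phi(a,\theta)=\max_j\,a_jp_j(\theta)-\sum_ja_jc_j(\theta).
\]
For $m\in[0,1]^n$, let $\Phi(m,\theta)$ be its expectation when the servers are active independently with probabilities $m_j$. This is affine in each $m_i$, and the partial derivative $\partial_i\Phi(m,\theta)$ is what server $i$ gains by being active rather than inactive.

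A strategy is a Borel function $s_i:\R\to[0,1]$, giving the probability of being active at each signal. In state $\theta$, server $i$ is active with probability $m_i(\theta)=\EX\,s_i(\theta+\eps\xi_i)$. Its expected gain at signal $x$, multiplied by the density of that signal, is
\begin{equation}\label{W}
W_i(x)=\int\pi(x-\eps z)\,\partial_i\Phi\big(m(x-\eps z),x-\eps z\big)f_i(z)\,dz .
\end{equation}
This is the convolution of a bounded function with an integrable one, so it is continuous. Write $y^+=\max\{y,0\}$. The profile $s$ is a Bayesian Nash equilibrium, or simply an \emph{equilibrium}, if $s_iW_i=W_i^+$ almost everywhere for each $i$. Equilibria exist, because the expected potential is continuous on the weak-$*$ compact set of profiles, and any maximiser is an equilibrium.

Magnifying the signals near one state leads to the \emph{local game}. In it the $p_i$ and $c_i$ are constants, so we omit $\theta$ from $\Phi$. For strategies $s_i:\R\to[0,1]$ we put
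\begin{equation}\label{local}
m_i(t)=\EX\,s_i(t+\xi_i),\qquad g_i(t)=\partial_i\Phi(m(t)),\qquad w_i(x)=\EX\,g_i(x-\xi_i).
\end{equation}
A \emph{local equilibrium} is a profile with $s_iw_i=w_i^+$ almost everywhere for each $i$. Replacing $\xi_i$ by $\xi_i-\mu$ and $s_i$ by $s_i(\cdot+\mu)$ leaves $m$ and $g$ unchanged and translates $w_i$ along with $s_i$. In the local game we may therefore take every mode to be $0$.

The next two lemmas concern one server, and we drop its index. Let $\xi$ have a bounded unimodal density $f$ with mode $0$, let $g$ be any bounded Borel function, and put $w(x)=\EX\,g(x-\xi)$. Let $s$ be a strategy with $sw=w^+$ almost everywhere, and put $m(t)=\EX\,s(t+\xi)$.

Khinchine's theorem \cite[Section V.9]{F71} states that a distribution is unimodal about $0$ if and only if it is the law of $UZ$, where $U$ is uniform on $(0,1)$ and independent of $Z$. For our $\xi$ we have $Z\neq0$ almost surely, and we may take
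\begin{equation}\label{khin}
f(z)=\EX\big[Z^{-1};Z\ge z\big]\quad(z>0),\qquad f(z)=\EX\big[|Z|^{-1};Z\le z\big]\quad(z<0).
\end{equation}
Since $f$ is bounded, $\EX|Z|^{-1}<\infty$. For $t\in\R$ put
\[
X_t=t+UZ,\qquad Y_t=t-(1-U)Z .
\]
Then $X_t$ is distributed as $t+\xi$, the signal when the state is $t$, and $Y_t$ as $t-\xi$, the state when the signal is $t$. Define
\begin{equation}\label{kappa}
\kappa(t)=w(t)^+-\EX\big[s(X_t)g(Y_t)\big].
\end{equation}

The function $\kappa$ plays the part of a kinetic energy. Conserved quantities have been used for perfect foresight dynamics by Hofbauer and Sorger \cite{HS99}, and for spatially coupled systems by Kudekar, Richardson and Urbanke \cite{KRU15}. The way in which we shall bound ours is in the spirit of Modica's gradient estimate \cite{M85}.

\begin{lemma}\label{energy}
The functions $m$ and $\kappa$ are Lipschitz, and $\kappa'=-g\,m'$ almost everywhere.
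\end{lemma}
\begin{proof}
Write $L(t)=\EX[s(X_t)g(Y_t)]$. Integrating over $U$ gives
\[
m(t)=\EX\Big[\frac1Z\int_t^{t+Z}\!s\Big],\quad
w(t)=\EX\Big[\frac1Z\int_{t-Z}^{t}\!g\Big],\quad
L(t)=\EX\Big[\frac1Z\int_t^{t+Z}\!s(x)g(x-Z)\,dx\Big].
\]
As $\EX|Z|^{-1}<\infty$, all three are Lipschitz. By Fubini's theorem, for almost every $t$,
\begin{align*}
L'(t)&=\EX\,\frac{s(t+Z)g(t)-s(t)g(t-Z)}Z\\
&=g(t)\,\EX\,\frac{s(t+Z)-s(t)}Z+s(t)\,\EX\,\frac{g(t)-g(t-Z)}Z
=g(t)m'(t)+s(t)w'(t).
\end{align*}
Almost everywhere we have $s=1$ on $\{w>0\}$, $s=0$ on $\{w<0\}$, and $w'=(w^+)'=0$ on $\{w=0\}$. Hence $sw'=(w^+)'$ almost everywhere, and the lemma follows.
\end{proof}

\begin{lemma}\label{bound}
Let $\alpha,\beta\ge0$.
\begin{itemize}
\item[(a)] If $g\ge-\alpha$ everywhere, then $\kappa(t)\le\alpha\,m(t)$ for all $t$.
\item[(b)] If $g\le\beta$ everywhere, then $\kappa(t)\le\beta\,(1-m(t))$ for all $t$.
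\end{itemize}
\end{lemma}
\begin{proof}
Replacing $(s,g)$ by $(1-s,-g)$ preserves the condition $sw=w^+$, changes $m$ into $1-m$ and leaves $\kappa$ unchanged. So it is enough to prove (a). Fix $t$ and write $X,Y$ for $X_t,Y_t$. If $w(t)\le0$, then $\kappa(t)=-\EX[s(X)g(Y)]\le\alpha m(t)$.

Suppose that $w(t)>0$, and let $C=(x_-,x_+)$ be the component of $\{w>0\}$ that contains $t$. Its endpoints may be infinite. Since $s=1$ almost everywhere on $C$ and $w(t)=\EX\,g(Y)$,
\[
\kappa(t)=Q-\EX[s(X)g(Y);X\notin C]\le Q+\alpha\,\EX[s(X);X\notin C],
\]
where $Q=\EX[g(Y);X\notin C]$. It remains to show that $Q\le\alpha\,\PR(X\in C)$.

Given $Z>0$, the variable $Y$ is uniform on $(t-Z,t)$, and $X=Y+Z$. By (\ref{khin}), on the event $X\ge x_+$ it therefore has density $f(x_+-y)$ for $y<t$. Likewise, on the event $X\le x_-$ it has density $f(x_--y)$ for $y>t$. With the convention $f(\pm\infty)=0$,
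\[
Q=\int_{-\infty}^tg(y)f(x_+-y)\,dy+\int_t^\infty g(y)f(x_--y)\,dy .
\]
Now $\int_\R g(y)f(x_\pm-y)\,dy=0$. At a finite endpoint this says that $w(x_\pm)=0$, and at an infinite one it is trivial. Subtracting either integral from $Q$ gives two formulas,
\begin{equation}\label{two}
Q=\int_{-\infty}^tg\,h=-\int_t^\infty g\,h,\qquad\text{where }h(y)=f(x_+-y)-f(x_--y).
\end{equation}
By unimodality, $h\le0$ to the left of $C$, $h$ is nondecreasing on $C$, and $h\ge0$ to the right of $C$. If $h(t)\le0$, then $h\le0$ almost everywhere on $(-\infty,t)$, and the first formula gives
\[
Q\le\alpha\int_{-\infty}^t(-h)\le\alpha\big(\PR(X>x_-)-\PR(X>x_+)\big).
\]
If $h(t)>0$, then $h\ge0$ almost everywhere on $(t,\infty)$, and the second gives
\[
Q\le\alpha\int_t^\infty h\le\alpha\big(\PR(X<x_+)-\PR(X<x_-)\big).
\]
In both cases the right-hand side is $\alpha\,\PR(X\in C)$.
\end{proof}

\section{Case IV: Uncooperative servers with communication and noisy observations}
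Case IV is the game defined in Section 3. We first determine what its equilibria do for small $\eps$. We then calculate the social welfare and consider a regulation.

\subsection{Nash equilibrium strategy in Case IV}
We give the best server the index 1, and write $a^*=(1,0,\dots,0)$.

\begin{theorem}\label{main}
Let $n\ge2$, and let the errors be independent with bounded unimodal densities. Let $I\subset\Theta$ be an open interval on which
\begin{equation}\label{best}
c_i>0\ \text{ for all }i,\qquad p_1-c_1>\max\{0,\,p_j-c_j\}\ \text{ for all }j\ne1 .
\end{equation}
Suppose that there is a state $\theta_0\in I$ with $p_j(\theta_0)<c_j(\theta_0)$ for all $j\neq1$. Then for every compact $K\subset I$ there is an $\eps_0>0$ such that, for $\eps<\eps_0$, every equilibrium satisfies
\[
s_1(x)=1,\qquad s_2(x)=\dots=s_n(x)=0\qquad\text{for almost every }x\in K .
\]
Moreover, $\eps_0$ can be chosen so that this remains true when each payoff is altered by an arbitrary Borel function of $(a,\theta)$ of absolute value at most $\eps_0$.
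\end{theorem}
\begin{proof}
\emph{Step 1: the local game.} Consider a local game whose constants satisfy (\ref{best}). We claim that a local equilibrium that equals $a^*$ almost everywhere on a half-line equals $a^*$ almost everywhere on $\R$.

Put $g_i^*=\partial_i\Phi(a^*)$. By (\ref{best}),
\begin{equation}\label{strict}
g_1^*=p_1-c_1>0,\qquad g_j^*=(p_j-p_1)^+-c_j<0\quad(j\ne1).
\end{equation}
Let $\kappa_i$ be the function (\ref{kappa}) of server $i$. The derivative of $\Phi(m(t))$ is $\sum_ig_im_i'$, so Lemma \ref{energy} shows that $\Phi(m(t))+\sum_i\kappa_i(t)$ is constant. As $t$ tends to infinity along the half-line, bounded convergence gives $m(t)\to a^*$, then $g_i(t)\to g_i^*$, and then $\kappa_i(t)\to(g_i^*)^+-a_i^*g_i^*=0$. We obtain the conservation law
\begin{equation}\label{cons}
\Phi(m(t))+\sum_{i=1}^n\kappa_i(t)=p_1-c_1\qquad\text{for all }t\in\R .
\end{equation}

Call a server $j\ne1$ a \emph{rival} if $s_j$ is not almost everywhere zero. If there are no rivals, then $w_1\equiv p_1-c_1>0$ and the claim holds. Otherwise, let $j$ be a rival with the largest $p_j$, and put
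\[
\beta=\sup_tg_j(t),\qquad\lambda=(p_1-p_j)^+ .
\]
We bound each $\kappa_i$ by Lemma \ref{bound}.
\begin{itemize}
\item Since $j$ is a rival, $w_j\ge0$ somewhere. Hence $\beta\ge0$ and $\kappa_j\le\beta(1-m_j)$.
\item For $i\ne1,j$ we have $g_i\ge-c_i$, and so $\kappa_i\le c_im_i$.
\item By the choice of $j$ we have $g_1\ge\lambda-c_1$. If $\lambda>c_1$, then $s_1=1$ almost everywhere and $p_1>p_j$. This gives $g_j\equiv-c_j$, contrary to $\beta\ge0$. Hence $\lambda\le c_1$ and $\kappa_1\le(c_1-\lambda)m_1$.
\end{itemize}
When server $j$ is active, the only server that can raise the reward above $p_j$ is server 1. Setting the $j$th coordinate of $m$ equal to one therefore gives
\[
\Phi(m)+(1-m_j)g_j=p_j+\lambda m_1-c_j-\sum_{i\ne j}c_im_i .
\]
We substitute this identity and the three bounds into (\ref{cons}). Every term containing $m_i$ with $i\ne j$ cancels, leaving
\[
p_1-c_1\le p_j-c_j+\big(1-m_j(t)\big)\big(\beta-g_j(t)\big)\qquad\text{for all }t .
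\]
Letting $g_j(t)$ approach its supremum yields $p_1-c_1\le p_j-c_j$. This contradicts (\ref{best}) and proves the claim.

\emph{Step 2: signals near $\theta_0$.} We may assume that $K$ is an interval with $\theta_0$ in its interior. Suppose that the theorem is false. Then there are games indexed by $k$, with noise levels $\eps_k\to0$ and payoff alterations tending uniformly to zero, that have equilibria $s^k$ violating the conclusion. Their gains $W_i^k$ are continuous and are given by (\ref{W}) up to a uniform $o(1)$. Call a signal $x$ \emph{good} for $s^k$ if
\[
W_1^k(x)>0\qquad\text{and}\qquad W_j^k(x)<0\ \text{ for all }j\ne1 .
\]
The good signals form an open set, and $s^k=a^*$ almost everywhere on it.

Choose $\delta>0$ so that $[\theta_0-3\delta,\theta_0+3\delta]\subset K$ and $p_j<c_j$ on this interval for all $j\ne1$. Since $\partial_j\Phi\le p_j-c_j$, we have $W_j^k\le\pi\,(p_j-c_j)+o(1)$ uniformly on the interval. For large $k$ the servers $j\neq1$ are thus inactive at almost all of these signals, and $m_j^k\to0$ uniformly on $[\theta_0-2\delta,\theta_0+2\delta]$. It follows that $W_1^k\to\pi\,(p_1-c_1)$ uniformly on $[\theta_0-\delta,\theta_0+\delta]$. So all signals within $\delta$ of $\theta_0$ are good for large $k$.

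\emph{Step 3: the nearest signal that is not good.} Let $z_k\in K$ be a signal that is not good and is as near as possible to $\theta_0$. Then $|z_k-\theta_0|\ge\delta$, and all signals strictly between $\theta_0$ and $z_k$ are good. Put $\sigma_i^k(x)=s_i^k(z_k+\eps_kx)$. Along a subsequence, the $z_k$ lie on the same side of $\theta_0$ and converge to some $\theta^*\in K$, and each $\sigma_i^k$ converges weak-$*$ in $L^\infty(\R)$ to a strategy $\sigma_i$. Since $\delta/\eps_k\to\infty$, we have $\sigma=a^*$ almost everywhere on a half-line.

Let $m_i$ and $w_i$ be the functions (\ref{local}) for $\sigma$ in the local game with constants $p_i(\theta^*)$ and $c_i(\theta^*)$. As $f_i$ is integrable, $m_i^k(z_k+\eps_kt)\to m_i(t)$ for every $t$. Bounded convergence in (\ref{W}) then gives
\begin{equation}\label{conv}
W_i^k(z_k+\eps_kx)\to\pi(\theta^*)\,w_i(x)\qquad\text{for every }x .
\end{equation}
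These functions are uniformly bounded, so they also converge in $L^1$ on bounded intervals. We may therefore pass to the limit in $s_i^kW_i^k=(W_i^k)^+$, and $\sigma$ is a local equilibrium. By Step 1, $\sigma=a^*$ almost everywhere, so $w_i\equiv g_i^*$. Now (\ref{strict}) and (\ref{conv}) at $x=0$ show that $z_k$ is good for large $k$, which is a contradiction.
\end{proof}

The last statement of the theorem shows that selection survives small changes to the payoffs, including changes that destroy the potential. In some models the theorem gives exact uniqueness. For example, let the state be the reward for a successful transmission.

\begin{corollary}
Let $\theta$ be uniform on $[0,\bar\theta]$, let $c_i=c>0$, and let $p_i(\theta)=\theta q_i$, where $q_1>q_2\ge\dots\ge q_n\ge0$ and $\bar\theta(q_1-q_2)>c$. Suppose that the errors are as in Theorem \ref{main} and have bounded support. Then for all small $\eps$ the equilibrium is unique up to signals of probability zero. Servers $2,\dots,n$ are never active, and server 1 is active when $x_1>c/q_1+\eps\,\EX\xi_1$.
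\end{corollary}
\begin{proof}
Choose $\theta_0<\theta_1$ in $I=(c/q_1,\bar\theta)$ with $\theta_0q_2<c<\theta_1(q_1-q_2)$, and let $j\neq1$. At signals below $\theta_0$, server $j$ knows that $\theta q_j<c$. At signals above $\theta_1$, it knows that server 1 knows that $\theta(q_1-q_2)>c$, and hence that server 1 is active. In both cases server $j$ is inactive, and Theorem \ref{main} covers $[\theta_0,\theta_1]$. The expected gain of server 1 is then $q_1\EX[\theta\mid x_1]-c$, which changes sign only at the stated threshold.
\end{proof}

\subsection{Social welfare of uncooperative servers with noisy observations}
As in \cite{FLTW}, let $p_1,\dots,p_n$ be independent, uniform on $[0,1]$ and known to all the servers. Let the state be the common cost, independent of the $p_i$, with $\Theta=[0,n]$. This range contains every cost at which service could be socially worthwhile. For each $\eps$ choose any equilibrium, measurably in $(p_1,\dots,p_n)$. Let $S_\eps(c)$ be the expected sum of the payoffs given that $\theta=c$.

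We also consider the regulation under which every active server receives $\theta/n$ from each of the others. For $n=2$ this is the subsidy proposed in \cite{FLTW} for Case II. For Case III that paper used a transfer that depends on $p_1$ and $p_2$.

\begin{theorem}\label{welfare}
Let the errors be as in Theorem \ref{main}, and let $0<c<1$. Whichever equilibria are chosen,
\begin{equation}\label{SN}
\lim_{\eps\to0}S_\eps(c)=\frac{n^2}{n+1}-c-\frac{n^2-n-1}{n+1}\,c^{n+1}.
\end{equation}
Under the regulation, whichever equilibria are chosen, the limit is the social optimum
\begin{equation}\label{SO}
\frac{n^2}{n+1}-c+\frac{c^{n+1}}{(n+1)\,n^n}.
\end{equation}
\end{theorem}
\begin{proof}
Fix the $p_i$ and label them so that $p_1>p_2>\dots>p_n$, which is almost surely possible. If $c<p_1$, apply Theorem \ref{main} with $I=(0,p_1)$, with $\theta_0\in(p_2,p_1)$ and with $K$ a neighbourhood of $c$. This gives $m(c)\to a^*$. If $c>p_1$, all the gains are negative at signals near $c$, as in Step 2 above, and $m(c)\to0$. The largest $p_i$ has density $np^{n-1}$, so bounded convergence gives
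\[
S_\eps(c)\to\int_c^1(np-c)\,np^{n-1}dp ,
\]
which is (\ref{SN}).

Under the regulation each server receives $\max_ja_jp_j-(\theta/n)\sum_ja_j$. Its gains are those of (\ref{payoff}) with $c_i=\theta/n$. The same argument with $I=(0,np_1)$ shows that, in the limit, server 1 alone is active if $np_1>c$, and nobody is active if $np_1<c$. This maximises the sum of the payoffs. The integral now starts at $c/n$ and equals (\ref{SO}).
\end{proof}

For $n=2$, (\ref{SN}) is the largest welfare in Case III and (\ref{SO}) is the welfare in Case I. Their difference is the value of cooperation among servers who communicate. For fixed $c<1$ it tends to zero exponentially in $n$.

\section{Case V: Uncooperative servers that transmit in parallel}
Suppose now that all active servers attempt the transmission, and that each succeeds independently with probability $p\in(0,1)$. The $k$th active server then adds $p(1-p)^{k-1}$ to the expected reward. More generally, let everybody receive $B(k)=b_1+\dots+b_k$ when $k$ servers are active, where $b_1\ge\dots\ge b_n$. Let server $i$ pay $\theta+d_i$ to be active, where $d_1<\dots<d_n$. Its gain when $k$ others are active is
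\begin{equation}\label{entry}
b_{k+1}-\theta-d_i .
\end{equation}
These are also the incentives in a market entry game. Put $\tau_i=b_i-d_i$, so that $\tau_1>\dots>\tau_n$.

In this section $\theta$ is uniform on a compact interval that has all the $\tau_i$ in its interior. The errors are independent and have a common bounded symmetric density $f$, which is positive on $(-\frac12,\frac12)$ and zero elsewhere. The uniform density is an example.

\subsection{Nash equilibrium strategies in Case V}

\begin{theorem}\label{rot}
Let $n\ge3$ and $b_1>b_2>b_3$. There is an $\eta>0$, depending only on $b_1,b_2,b_3$ and $f$, with the following property. If $0\le d_1<\dots<d_n\le\eta$, then for all small $\eps$ both of the following are equilibria:
\begin{itemize}
\item[(i)] the \emph{threshold profile}, in which server $i$ is active if and only if $x_i<\tau_i$;
\item[(ii)] a pure \emph{rotating profile}, for which
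\[
\liminf_{\eps\to0}\PR(a_1=0\mid\theta\in I)\ge\tfrac37,\qquad
\liminf_{\eps\to0}\PR(a_3=1\mid\theta\in I)\ge\tfrac37
\]
for every open interval $I\subset(\tau_2-\eta/4,\tau_2+\eta/4)$.
\end{itemize}
Under the threshold profile, both of these probabilities are zero for small $\eps$.
\end{theorem}
\begin{proof}
The difference of two errors has a continuous symmetric density $\phi$, which is positive exactly on $(-1,1)$. Let $G(z)=\int_z^\infty\phi$, and put
\[
\Delta=\min\{b_1-b_2,\,b_2-b_3\},\qquad\bar\Delta=b_1-b_3,\qquad
\gamma=\min_{|u|\le1/2}\big(G(u)-G(u+\tfrac34)\big)>0 .
\]
Choose $\eta>0$ so that
\begin{equation}\label{eta}
2\eta\le\Delta\,G(\tfrac34),\qquad 8\eta+6\eta\bar\Delta/\Delta<\gamma\Delta .
\end{equation}
In particular $2\eta<\Delta/2$.

Being active is dominant at signals below $\tau_n-\eps$, and being inactive is dominant at signals above $\tau_1+\eps$. Conditioning on any other signal $x_i=x$ does not change the law of the errors when $\eps$ is small, because the prior is uniform. The expected gain at such a signal is therefore
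\[
v_i(x)=\EX[b_{1+k}\mid x_i=x]-x-d_i ,
\]
where $k$ is the number of other active servers. Their signals are $x+\eps(\xi_j-\xi_i)$, and lie within $\eps$ of $x$.

\emph{Step 1: the threshold profile.} Let $\eps<\min_i(d_{i+1}-d_i)$. If $x<\tau_i$, let $r\ge i$ be the largest index with $x\le\tau_r+\eps$. At most $r-1$ others are active, so $v_i(x)\ge b_r-x-d_i$. This equals $\tau_i-x>0$ if $r=i$, and is at least $d_r-d_i-\eps>0$ if $r>i$. If $x>\tau_i$, let $r\le i$ be the smallest index with $x\ge\tau_r-\eps$. At least $r-1$ others are active, and in the same way $v_i(x)\le b_r-x-d_i<0$. This proves (i). The last sentence of the theorem holds because $\tau_1-\tau_2$ and $\tau_2-\tau_3$ exceed $\Delta$.

\emph{Step 2: construction of the rotating profile.} Let $M=\lfloor\eta/(6\eps)\rfloor$ and $N=6M+1$. Let $A_0,\dots,A_N$ be the sets of servers obtained by repeating the cycle
\[
\{1,2\}\to\{1\}\to\{1,3\}\to\{3\}\to\{2,3\}\to\{2\}\to\{1,2\},
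\]
so that $A_0=\{1,2\}$ and $A_N=\{1\}$. We call the passage from $A_{l-1}$ to $A_l$ \emph{switch} $l$. It is made by the server $i(l)\in\{1,2,3\}$ with $i(l)\equiv l+1\pmod 3$, which leaves if $l$ is odd and joins if $l$ is even. We shall place switch $l$ at a signal $t_l$.

Put $J_l=b_2-b_3$ for odd $l$ and $J_l=b_1-b_2$ for even $l$. Let $D:\R\to[\frac34,1]$ be the continuous function that inverts $G$ on $[0,G(\frac34)]$ and is constant on each side of this interval. Given $t_1$ and $P_0=0$, define recursively
\begin{equation}\label{rec}
y_l=t_l+d_{i(l)}-b_2,\quad P_l=P_{l-1}+(-1)^ly_l,\quad\delta_l=D(P_l/J_l),\quad t_{l+1}=t_l+\eps\delta_l .
\end{equation}
Then $P_N=-y_1-\sum_{r=1}^{3M}(y_{2r+1}-y_{2r})$ is a continuous function of $t_1$ that differs from $-t_1$ by a bounded amount. We can therefore choose $t_1$ so that $P_N=0$.

Write $d(A)=\sum_{i\in A}d_i$. Summing (\ref{rec}) two steps at a time, forwards from $P_0=0$ or backwards from $P_N=0$, gives
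\begin{equation}\label{P}
P_l=\begin{cases}
d(A_l)-d_1-d_2+\eps\sum_{r\text{ odd},\ r<l}\delta_r, & l\text{ even},\\[4pt]
d(A_l)-d_1+\eps\sum_{r\text{ even},\ l<r<N}\delta_r, & l\text{ odd}.
\end{cases}
\end{equation}
Hence $0<P_l\le2\eta$ for $0<l<N$. By (\ref{eta}), for these $l$,
\begin{equation}\label{JG}
P_l=J_l\,G(\delta_l),\qquad G(\delta_l)\le2\eta/\Delta .
\end{equation}
For small $\eps$, any $3M$ of the gaps $\eps\delta_r$ have total length between $\eta/4$ and $\eta/2$. So (\ref{P}) also shows that $\tau_2-t_1=P_1$ and $t_N-\tau_2=P_{N-1}$ lie in $[\eta/4,\eta/2]$, and that $P_{l-1}+P_l\ge\eta/4$ for $1\le l\le N$. One of $P_{l-1}$ and $P_l$ is thus at least $\eta/8$. Define $\rho>0$, independently of $\eps$, by $G(1-2\rho)=\eta/(8\bar\Delta)$. Then
\begin{equation}\label{rho}
\delta_{l-1}+\delta_l\le2-2\rho\qquad(1<l<N).
\end{equation}

In the rotating profile, a server with a signal in $(t_l,t_{l+1})$, $1\le l<N$, is active if and only if it belongs to $A_l$. Outside $[t_1,t_N]$ it follows the threshold profile. Note that $[t_1-2\eps,t_N+2\eps]\subset(\tau_3,\tau_1)$ for small $\eps$.

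\emph{Step 3: the rotating profile is an equilibrium.} For $x\notin[t_1-\eps,t_N+\eps]$, the prescribed action and the gain are those of Step 1. For the remaining $x$ and small $\eps$ we have
\begin{equation}\label{small}
|x+d_i-b_2|\le2\eta .
\end{equation}
Say that switch $l$ is \emph{passed} if $x_{i(l)}>t_l$. By convention, switch $0$ is passed and switch $N+1$ is not. Consecutive switches are at most $\eps$ apart, so the following three cases cover all the remaining signals $x$ of a server $i$.

(a) \emph{The signal is $x=t_l+\eps u$, where $|u|\le\frac12$ and $i(l)=i$.} Since every $\delta_r\ge\frac34$, the only switches about which server $i$ is uncertain are $l-1$ and $l+1$. If the first is passed and the second is not, exactly one other server is active. Switch $l-1$ fails to be passed with probability $G(\delta_{l-1}+u)$, and switch $l+1$ is passed with probability $G(\delta_l-u)$. These two events are disjoint, because $\delta_{l-1}+\delta_l>1$. For even $l$ they leave two and zero other servers active, respectively. For odd $l$ they leave zero and two. Therefore
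\[
v_i(x)=(-1)^l\big(J_l\,G(\delta_l-u)-J_{l-1}\,G(\delta_{l-1}+u)\big)-y_l-\eps u ,
\]
where a term involving $\delta_0$ or $\delta_N$ is omitted. By (\ref{rec}) and (\ref{JG}), this vanishes at $u=0$. For odd $l$ it is strictly decreasing in $u$. For even $l$, by (\ref{rho}), its derivative in $u$ is
\[
J_l\,\phi(\delta_l-u)+J_{l-1}\,\phi(\delta_{l-1}+u)-\eps\ \ge\ \Delta\min_{[0,1-\rho]}\phi-\eps ,
\]
which is positive for small $\eps$. In both cases the gain has the required sign.

(b) \emph{The signal is $x=t_l+\eps u$, where $|u|\le\frac12$ and $i(l)\ne i$.} Call the vector of signals \emph{regular} if the passed switches are exactly $0,\dots,r$ for some $r$. The set of active servers is then $A_r$. If the vector is not regular, then $\xi_{i(r+1)}-\xi_{i(r)}>\delta_r$ for some $0<r<N$. Only three ordered pairs of servers occur here, so by (\ref{JG}) this has probability at most $6\eta/\Delta$.

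Switch $l$ is passed with probability $G(-u)$. Switch $l+1$ is passed with probability at most $G(\frac34-u)$, and this includes the case in which it belongs to $i$, when it is not passed at all. So with probability at least $\gamma$, switch $l$ is passed and switch $l+1$ is not. Symmetrically, with probability at least $\gamma$, switch $l-1$ is passed and switch $l$ is not. One of $A_{l-1}$ and $A_l$ has one element and the other has two. Thus the event that the vector is regular with one active server has probability at least $\gamma-6\eta/\Delta$, and so does the event that it is regular with two.

Suppose that $i$ is prescribed to be active. Then $b_{1+k}-b_2$ is nonnegative on regular vectors, is at least $\Delta$ on regular vectors with one active server, and is always at least $-\bar\Delta$. By (\ref{small}) and (\ref{eta}),
\[
v_i(x)\ge\Delta(\gamma-6\eta/\Delta)-6\eta\bar\Delta/\Delta-2\eta>0 .
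\]
If $i$ is prescribed to be inactive, the same estimates hold for $b_2-b_{1+k}$, using the regular vectors with two active servers. They give $v_i(x)<0$.

(c) \emph{The signal lies in $[t_1-\eps,t_1-\eps/2)$ or in $(t_N+\eps/2,t_N+\eps]$.} Here server $i$ knows that server 1 is active and that servers $3,\dots,n$ are inactive. In the first interval, $v_i(x)\ge\tau_2-x>0$ for $i\le2$. For $i\ge3$, server 2 is active with probability at least $\frac12$, so $v_i(x)\le-\Delta/2+2\eta<0$. In the second interval, $v_i(x)\le\tau_2-x<0$ for $i\ge2$. For $i=1$, server 2 is inactive with probability at least $\frac12$, so $v_1(x)\ge\Delta/2-2\eta>0$.

\emph{Step 4: the probabilities.} Server 1 is inactive on three of any six consecutive intervals $(t_l,t_{l+1})$, and server 3 is active on three of them. Each of these intervals has length between $\frac34\eps$ and $\eps$, so any three make up at least $\frac37$ of the six. Since $I\subset[t_1,t_N]$ and
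\begin{equation}\label{avg}
\PR(a_i=1\mid\theta\in I)=\frac1{|I|}\int_Is_i(x)\,dx+O(\eps),
\end{equation}
statement (ii) follows.
\end{proof}

Say that noise \emph{selects a unique outcome} if, for all but finitely many states $\theta$, the conditional probability that the set of active servers is $\{i:\theta<\tau_i\}$ tends to one as $\eps\to0$, uniformly over all equilibria. For three servers our two theorems give a complete classification. The games that have this property for all distinct costs are those that reduce to (\ref{payoff}).

\begin{corollary}\label{three}
Let $n=3$, let $b_1\ge b_2\ge b_3$ with $b_1>b_3$, and suppose in addition that $f$ is unimodal. Noise selects a unique outcome for all $d_1<d_2<d_3$ if and only if $b_1=b_2$ or $b_2=b_3$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{rot} and bounded convergence. If $b_2=b_3$, the gains (\ref{entry}) are those of (\ref{payoff}) with $p_i=b_1-b_2$ and $c_i=\theta+d_i-b_2$. Theorem \ref{main} applies on $(b_2-d_1,\tau_1)$, with $\theta_0$ close to $\tau_1$. Above this interval, being inactive is dominant for everybody. Below it, being active is dominant for server 1, and the gain of a server $j\ne1$ is then $\tau_j-\theta$. The case $b_1=b_2$ reduces to this one on exchanging the two actions, changing the sign of $\theta$ and reversing the order of the servers.
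\end{proof}

\subsection{Social welfare of servers that transmit in parallel}
The two equilibria of Theorem \ref{rot} have different welfare in the limit. Suppose that $b_2>0$, and condition on $\theta$ lying in an open interval $I\subset(\tau_2-\eta/4,\tau_2)$. When the set of active servers is $A$, the sum of the payoffs is
\[
\Big(B(|A|)-\sum_{i\in A}(\theta+d_i)\Big)+(n-1)B(|A|).
\]
The first term is largest at $A=\{1,2\}$, which is the limiting outcome of the threshold profile. Concavity gives $B(|A|)\le B(2)+b_2(|A|-2)$. In the rotating profile the sets $A_l$ alternately have one and two elements, so (\ref{avg}) gives $\EX|A|\le2-\frac37+o(1)$. Conditional on $\theta\in I$, the welfare of the rotating profile is therefore lower by at least $\frac37(n-1)b_2-o(1)$.

\section{Conclusion}
We have shown that small unimodal noise resolves the multiplicity found by Fackrell, Li, Taylor and Wang \cite{FLTW}, for any number of servers. If the best server is the only one willing to serve alone at some state, then every equilibrium gives it the job on the whole surrounding interval on which (\ref{best}) holds. In the model of Section 4.2, servers who communicate obtain the limiting welfare (\ref{SN}), and equal sharing of costs raises this to the optimum. The conclusion depends on the rule that only the best active server transmits. When three or more similar servers transmit in parallel, they can take turns over a range of states that does not shrink with the noise.

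Several questions remain. Our state is one-dimensional and our errors are independent, so we have not treated servers who observe each $p_j$ with a separate error. We do not know whether unimodality can be dropped from Theorem \ref{main}, and our proof gives no estimate of $\eps_0$. Finally, for a system with $r$ identical jobs, in which $B(k)=\min\{k,r\}$, neither of our theorems settles uniqueness when $2\le r\le n-2$.

\end{document}
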